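\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\tZ}{\tilde Z}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Sharp High-Rate Capacity Law for Relay Channels with Non-Gaussian Noise using Entropy Power and Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the capacity of a primitive relay channel approaches its limit as the rate $R_0$ of the relay link grows. For smooth, identifiable channels with a compact input alphabet and a $d$-dimensional relay observation, the gap is $(K+o(1))e^{-2R_0/d}$. The numerical term $K$ is an explicit product of an entropy power and a Fisher information. The converse holds for all codes, including those whose structure the relay exploits. The result covers strongly log-concave noise under a peak constraint. For additive noise on the circle, $K$ is expressed by the defects in two inequalities of Stam, and it is found in closed form for Cauchy noise. Compress-and-forward attains $K$, but we show that it can be strictly below capacity at every large $R_0$.
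\end{abstract}

\section{Introduction}
In a primitive relay channel, a relay and a destination observe independent noisy versions $Z$ and $Y$ of the input. The relay has a bit pipe of rate $R_0$ to the destination. Cover \cite{cover} asked how large $R_0$ must be for the capacity $C(R_0)$ to reach $C_\infty$, the capacity of a receiver that sees both $Y$ and $Z$. Wu, Barnes and \"Ozg\"ur \cite{wbo} proved that no finite rate suffices for Gaussian noise. The question then becomes how $C_\infty-C(R_0)$ decays.

This question is a main motivation for transport inequalities with an information constraint. Bai, Wu and \"Ozg\"ur \cite{bwo} recovered the converse of \cite{wbo} from a Gaussian Talagrand inequality for Sinkhorn distance. Wang, Stavrou and Skoglund \cite{wss} extended that inequality to strongly log-concave measures. Their bound contains a numerical term, defined by deconvolution, which measures the saturation of the entropy power inequality and is explicit for Gaussian and Cauchy laws. This suggests asking which numerical term governs Cover's problem itself when the noise is not Gaussian.

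Known converses do not identify such a term. Liu and \"Ozg\"ur \cite{lo} obtained bounds from reverse hypercontractivity. Liu \cite{liu} found the critical rate of discrete channels, with a polynomial estimate of the gap. The closest work is that of El Gamal, Gohari and Nair \cite{egn}, whose single-letter bound recovers \cite{wbo}; see \cite{gll} for diamond networks. Even for symmetric Gaussian noise with signal-to-noise ratio $P$, \cite[Proposition 2]{egn} and compress-and-forward only place the coefficient of $e^{-2R_0}$ between $\frac{P^2}{2(P+1)(2P+1)}$ and $\frac{P}{2(P+1)}$.

We find the exact coefficient for a general class of channels. First, we prove a sharp inequality between the rate lost by a code and the entropy power left in the relay's observation (see Theorem \ref{th:ep}). Second, we deduce the asymptotics of the capacity (see Theorem \ref{th:cap}), and apply it to strongly log-concave noise and to noise on the circle (see Corollaries \ref{cor:lc}, \ref{cor:circle}). Finally, we show that the first-order optimality of compress-and-forward cannot in general be improved to exact optimality (see Theorem \ref{th:strict}). The proofs use deconvolution, but not the inequalities of \cite{bwo,wss}.

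\section{Notations}
Logarithms are natural. We write $h$, $I$ and $D$ for differential entropy, mutual information and KL-divergence, and $A-B-C$ for a Markov chain. For $A\in\R^m$, $N(A|B)=\frac1{2\pi e}e^{2h(A|B)/m}$ is the entropy power. $J(A)$ is the Fisher information of a scalar $A$. For a sequence $Z^n$, $Z_S=(Z_j)_{j\in S}$ and $Z_{\setminus i}=(Z_j)_{j\ne i}$. For a signed measure $\sigma$, $\sigma(w)=\int w\,d\sigma$. The letter $\kappa$ denotes positive constants that depend only on the channel and may change from line to line.

\section{Known Results on the Relay Channel}
\begin{definition}[Primitive Relay Channel]
The input alphabet $\cX$ is a compact metric space. The channel is memoryless with density $f(z|x)g(y|x)$. Here $y$ lies in a Borel subset of a Euclidean space, and $z\in\mathcal Z$, where $\mathcal Z=\R^d$ or $[0,1]^d$. An input $X^n$ is admissible if $\frac1n\sum_i\E c(X_i)\le P$, where $c$ is continuous and $P>\min c$. This constraint may be vacuous. The relay sends a function $U$ of $Z^n$ with at most $e^{nR_0}$ values, and the destination decodes from $(Y^n,U)$. The capacity is $C(R_0)$, and $C_\infty=\sup I(X;Y,Z)$ over admissible $X$.
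\end{definition}

The following are special cases of \cite[Theorems 6, 7]{ceg}; see also \cite{kim}. They pass to continuous alphabets by the usual quantization.

\begin{theorem}[Cover and El Gamal]\label{th:ceg}
Let $X$ be admissible, $Q-X-(Y,Z)$, $U-(Q,Z)-(X,Y)$ and $I(U;Z|Y,Q)<R_0$. Then
\begin{equation}\label{eq:cf}
C(R_0)\ge I(X;Y,U|Q).
\end{equation}
If $f=g$, then also
\begin{equation}\label{eq:mixed}
C(R_0)\ge I(X;Y)+I(X;U|Y,Q).
\end{equation}
\end{theorem}
The supremum of the right side of \eqref{eq:cf} is the compress-and-forward rate with time sharing, denoted $R_{\rm CF}(R_0)$.

We also use the saddle point property of capacity \cite{kemperman}. If $C_\infty$ is attained, the optimal output density $p^*$ is unique, and every admissible $X$ satisfies
\begin{equation}\label{eq:saddle}
\E\log\frac{f(Z|X)g(Y|X)}{p^*(Y,Z)}\le C_\infty .
\end{equation}

\section{Fisher Information and Deconvolution}
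Let $\bar f$, $\bar g$ and $\underline f$, $\underline g$ be the suprema and infima of the densities over $x$. Let $\psi(x,z)=\nabla_z\log f(z|x)$. We make three assumptions.

\emph{(A1) Smoothness.} $f$ is positive, $f$ and $\psi$ are continuous on $\cX\times\mathcal Z$, and $\int\bar f\Lambda_0<\infty$, where
\begin{align*}
\Lambda_0(z)={}&1+\log(1+|z|)+\sup_x|\log f(z|x)|\\
&+\sup_{x,\ |z'-z|\le\sqrt d}\log(1+|\psi(x,z')|).
\end{align*}

\emph{(A2) Unique deconvolution.} $g$ is positive and continuous in $x$, $\int\bar g^2/\underline g<\infty$, and the law of $Y$ determines the law of $X$.

No rate of stability is required in (A2). By dominated convergence, $I(X;Y,Z)$, $I(X;Y)$ and $h(Z|X)$ are weakly continuous in the input law. So an optimal input exists, and it is unique by (A2). Let $P^*$ be the resulting law of $(X,Y,Z)$ and $\E^*$ its expectation.

\emph{(A3) No redundancy at the relay.} There are a vector-valued function $\phi$ with $|\phi|\le1$ and a function $\omega:\mathcal Z\to[0,1]$ with $\int\bar f\log(1/\omega)<\infty$ such that $F(z)=\E^*[\phi(Y)|Z=z]$ satisfies
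\[
|F(z)-F(z')|\ge\omega(z)\min(|z-z'|,1)\quad\text{for all }z,z'.
\]
A condition of this kind is needed because the relay can merge observations that have the same posterior. Put $\Lambda=\Lambda_0+\log(1/\omega)$.

The relevant Fisher information is that of the part of the relay's score which cannot be estimated from $(Y,Z)$:
\begin{align*}
\sJ(z)&=\E^*\big[\Cov(\psi(X,Z)\,|\,Y,Z)\ \big|\ Z=z\big],\\
\bar J&=\exp\big(\tfrac1d\,\E^*\log\det\sJ(Z)\big).
\end{align*}
The function $\sJ$ is continuous, and $0<\bar J<\infty$ by Lemma \ref{lem:dec} in Appendix \ref{app:lem}.

\section{Main Results}
The first result applies to every input distribution and every relay map, in every block length.

\begin{theorem}[Entropy Power Bound]\label{th:ep}
Assume (A1)--(A3). There is a function $\varepsilon(\delta)$, depending only on the channel and tending to $0$ as $\delta\downarrow0$, with the following property. Let $X^n$ be admissible, and let $U$ take finitely many values and satisfy $U-Z^n-(X^n,Y^n)$. If $\delta>0$ and $I(X^n;Y^n,U)\ge n(C_\infty-\delta)$, then
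\begin{equation}\label{eq:ep}
\frac d2\,N(Z^n|X^n,U)\,\bar J\le(1+\varepsilon(\delta))\,\delta .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:ep}.
\end{proof}

\begin{theorem}[High-Rate Capacity Law]\label{th:cap}
Under (A1)--(A3),
\begin{equation}\label{eq:cap}
\lim_{R_0\to\infty}e^{2R_0/d}\big(C_\infty-C(R_0)\big)=K:=\frac d2N(Z|Y)\bar J,
\end{equation}
where $N(Z|Y)$ is computed under $P^*$. The same limit holds with $R_{\rm CF}$ in place of $C$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:cap}.
\end{proof}

\begin{remark}[On the converse]
The bound of \cite{egn} has the form of the compress-and-forward rate, except that its auxiliary variable may depend on both $X$ and $Z$ \cite[Remark 9]{egn}. A violation of the Markov condition of order $\delta$ changes the coefficient. We start from the expansion in \cite{egn}. The new step shows that, after conditioning on a suitable variable, the violation is $o(\delta)$ outside a small fraction of the coordinates.
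\end{remark}

The next result treats strongly log-concave noise, the class of measures considered in \cite{wss}. It includes finite constellations and peak constraints, with or without an average power constraint.

\begin{corollary}\label{cor:lc}
Let $\cX\subset\R$ be compact with at least two points. Let $Z=X+W$ and $Y=X+W'$ with independent noises of densities $e^{-v_1}$ and $e^{-v_2}$. Suppose that $v_j\in C^2$, $\inf v_j''>0$ and $|v_j'|=o(v_j)$ at infinity. Then \eqref{eq:cap} holds with $d=1$ and
$\sJ(z)=\E^*[\mathrm{Var}(v_1'(W)|Y,Z)\,|\,Z=z]$.
\end{corollary}
\begin{proof}
At infinity, $v_j(w+u)/v_j(w)\to1$ uniformly for bounded $u$. Hence $\bar f=e^{-(1+o(1))v_1}$, $\bar g^2/\underline g=e^{-(1+o(1))v_2}$ and $\Lambda_0\le\kappa(1+|v_1|)$. The characteristic function of $X$ is entire, and the law of $Y$ determines it near zero. This gives (A1) and (A2).

Take $\phi=\tanh$ and $a(x)=\E\phi(x+W')$. Then $F'(z)$ is the covariance of $a(X)$ and $-v_1'(z-X)$ given $Z=z$. The first function is strictly increasing in $X$, and the second has slope at least $\inf v_1''$. The posterior dominates $(\underline f/\bar f)P_X^*$, and $P_X^*$ is not a point mass. Writing the covariance with two independent copies gives $F'\ge(\underline f/\bar f)^2/\kappa$. So (A3) holds with $\omega=e^{-\kappa(1+|v_1|)}$.
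\end{proof}

For additive noise on the circle the optimal input is known, and $K$ depends on the noises alone.

\begin{corollary}\label{cor:circle}
Let $Z=X+W$ and $Y=X+W'$ on $\R/\mathbb Z$, with independent noises and no cost. Suppose that $W$ has a positive $C^1$ density with nonzero first Fourier coefficient, and that $W'$ has a positive continuous density with no zero Fourier coefficient. Then \eqref{eq:cap} holds with $d=1$ and
\begin{equation}\label{eq:K}
K=\tfrac12\,N(W-W')\,\big[J(W)-J(W-W')\big].
\end{equation}
\end{corollary}
\begin{proof}
Take $\mathcal Z=[0,1]$. Assumptions (A1) and (A2) are immediate, and (A3) holds with $\phi(y)=e^{2\pi iy}$ and $\omega(z)=\min(z,1-z)/\kappa$. The optimal input is uniform by uniqueness. So each of $Y$, $Z$ is independent of $(W,W')$, and $h(Z|Y)=h(W-W')$. The conditional mean of the score of $W$ given $W-W'$ is the score of $W-W'$. Thus $\sJ\equiv J(W)-J(W-W')$.
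\end{proof}

\begin{remark}[On the numerical term $K$]
With the Stam defect $p=NJ$ of \cite{courtade}, \eqref{eq:K} reads
\[
K=\frac12\,p(W-W')\Big(\frac{J(W)}{J(W-W')}-1\Big).
\]
If this scale-invariant expression is evaluated for i.i.d.\ noises on the line, Stam's two inequalities \cite{stam} show that it is at least $1/2$, with equality only for Gaussian noise. For wrapped Cauchy noise with Fourier coefficients $r^{|k|}$, we have $h=\log(1-r^2)$ and $J=8\pi^2r^2/(1-r^2)^2$. The difference of two such noises has parameter $r^2$, so
\[
K=\frac{2\pi}{e}\,r^2(1+r^2+r^4).
\]
This tends to $6\pi/e\approx6.93$ as the noise becomes small.
\end{remark}

The last result shows that $C$ and $R_{\rm CF}$ need not coincide at high rates.

\begin{theorem}\label{th:strict}
In Corollary \ref{cor:circle}, let $W$ and $W'$ have the same wrapped Gaussian law. Then $R_{\rm CF}(R_0)<C(R_0)$ for all sufficiently large $R_0$.
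\end{theorem}
\begin{proof}
See Appendix \ref{app:strict}.
\end{proof}

\section{Discussion}
By Theorem \ref{th:cap}, operating within $\delta$ of $C_\infty$ takes $\frac d2\log(K/\delta)+o(1)$ nats per symbol on the relay link. A relay that knows the codebook saves only $o(1)$ nats over one that ignores it.

Deconvolution enters twice. Its uniqueness limits the benefit of code structure in Theorem \ref{th:cap}. Its instability produces the strict gain in Theorem \ref{th:strict}.

We have not obtained a rate for the $o(1)$ term. Unbounded input alphabets under an average constraint alone are not covered, nor are discontinuous noise densities.

\appendices
\section{Proof of Theorem \ref{th:ep}}\label{app:ep}
Put $\lambda=2\delta/d$ and fix $\tau\in(0,1/4)$. It suffices to prove
\begin{equation}\label{eq:goal}
\frac1nh(Z^n|X^n,U)\le\frac d2\log\frac{2\pi e\lambda}{\bar J}+\kappa\tau\log\frac1\tau+o(1).
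\end{equation}
The symbols $O$ and $o$ refer to $\delta\to0$. They may depend on $\tau$, but not on $n$, $X^n$ or $U$.

\subsection{Expansion in a random order}
Let $t_1,\dots,t_n$ be i.i.d.\ uniform on $[0,1]$ and independent of everything else. For an index $i$ put
\[
S=\{j:t_j<t_i\},\quad S'=\{j:t_j>t_i\},
\]
and $V=(U,Y_S,Z_{S'})$. Information quantities are computed for fixed $(i,S)$. We write $\langle\cdot\rangle_t$ for the average when $i$ is uniform and $S$ contains each other index independently with probability $t$. Thus the mean of $\frac1n\sum_i(\cdot)$ is $\int_0^1\langle\cdot\rangle_t\,dt$.

As in \cite{egn}, we write
\begin{align*}
I(X^n;Y^n,U)={}&I(X^n;Z^n)\\
&+I(X^n;Y^n|U)-I(X^n;Z^n|U).
\end{align*}
The first term is at most $\sum_i\E\log[f(Z_i|X_i)/p^*(Z_i)]$. The difference telescopes to $\sum_i[I(X^n;Y_i|V)-I(X^n;Z_i|V)]$. Given $X_i$, the variable $Y_i$ is independent of all others. So the $i$-th summand is at most
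\begin{align*}
&I(X_i;Y_i|V)-I(X_i;Z_i|V)\\
&\quad=I(X_i;Y_i|Z_i,V)-I(X_i;Z_i|Y_i,V)\\
&\quad=\E\log\frac{g(Y_i|X_i)}{p^*(Y_i|Z_i)}-\Delta(V),
\end{align*}
where
\[
\Delta(V)=\E D(P_{Y_i|Z_i,V}\|P^*_{Y|Z_i})+I(X_i;Z_i|Y_i,V).
\]
By \eqref{eq:saddle},
\begin{equation}\label{eq:def}
\int_0^1\langle\Delta(V)\rangle_t\,dt\le\delta .
\end{equation}
This remains true if any function of $Z^n$ is appended to $U$. Since $I(X^n;Y^n,U)\le I(X^n;Y^n,Z^n)$, \eqref{eq:saddle} also gives
\begin{equation}\label{eq:out}
D\big(P_{Y^nZ^n}\,\|\,(P^*_{YZ})^{\otimes n}\big)\le n\delta .
\end{equation}

\subsection{A rough location for $Z_i$}
Let $\hat F=\E[\phi(Y_i)|V]$. We compare both $F(Z_i)$ and $\hat F$ with $\E[\phi(Y_i)|Z_i,V]$. Pinsker's inequality and Lemma \ref{lem:dec}(c) give
\[
\E|F(Z_i)-\hat F|^2\le4\Delta(V)+4I(Y_i;Z_i|V)\le\kappa\Delta(V).
\]
Choose $\hat z=\hat z(V)$ from a countable dense set so as to minimize $|F(\hat z)-\hat F|$ within $\sqrt\lambda$. Put
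\[
\xi=\omega(Z_i)^2\min(|Z_i-\hat z|^2,1)/\lambda .
\]
Then $\E\xi\le\kappa(1+\Delta(V)/\lambda)$ by (A3), so $\int_0^1\langle\E\xi\rangle_t\,dt\le\kappa$. Fix $t_0\in[1-2\tau,1-\tau]$ with $\langle\E\xi\rangle_{t_0}\le\kappa/\tau$.

Let $k$ be the density on $\R^d$ proportional to $(1+|z|)^{-d-1}$, and let
\[
q_s(z)=\tfrac12s^{-d}k((z-\hat z)/s)+\tfrac12k(z).
\]
For $\sqrt\lambda\le s\le1$,
\begin{equation}\label{eq:rough}
-\log\big(s^dq_s(Z_i)\big)\le\kappa\big[\Lambda(Z_i)+\log(1+\xi)\big].
\end{equation}
Indeed, if $|Z_i-\hat z|\le1$, use the first part of $q_s$ and $|Z_i-\hat z|/s\le\sqrt\xi/\omega(Z_i)$. Otherwise use the second part and $s^{-2}\le\xi/\omega(Z_i)^2$.

Take a closed cube $\cB\subset\mathcal Z$ with integer vertices such that $\int_{\mathcal Z\setminus\cB}\bar f\Lambda\le\tau$. Divide it into equal cubic \emph{cells} of side $\theta\in[L\sqrt\lambda,2L\sqrt\lambda]$, where $L=L(\tau)\ge1$ is chosen below. Let $\tZ_i$ be the cell of $Z_i$ if $Z_i\in\cB$, and let $\tZ_i=Z_i$ otherwise.

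Let $\mathcal E$ be the event that $Z_i\notin\cB$ or that $\hat z$ is not in the cell of $Z_i$. If $\omega(Z_i)\ge L^{-1/4}$, $\xi<L^{1/2}$ and $L\lambda<1$, then $|Z_i-\hat z|<\theta/\sqrt L$. The density of $Z_i$ is at most $\bar f$, which is bounded on $\cB$. Hence
\[
\langle\Pr(\mathcal E,Z_i\in\cB)\rangle_{t_0}\le\int_{\{\omega<L^{-1/4}\}}\bar f+\frac{\kappa_\tau}{\sqrt L},
\]
where $\kappa_\tau$ depends only on $\tau$ and the channel. Since $\bar f\Lambda$ is integrable, we can fix $L$ so that, for small $\lambda$,
\begin{equation}\label{eq:bad}
\langle\Pr(\mathcal E)\rangle_{t_0}\le\langle\E[\Lambda(Z_i)1_{\mathcal E}]\rangle_{t_0}\le2\tau .
\end{equation}
From now on $\theta^2$, $\lambda$ and $\delta$ have the same order.

\subsection{Restoring the Markov condition}
Put $T=(\tZ_{\setminus i},Y_S)$, $V'=(V,\tZ^n)$ and $\gamma=I(V';Y_i|Z_i,T)$. Note that $T$ is a function of $V'$ and that $T-X_i-(Y_i,Z_i)$. We claim that
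\begin{equation}\label{eq:markov}
\int_0^{1-\tau}\langle\gamma\rangle_t\,dt=o(\lambda).
\end{equation}
The argument uses the less-noisy order \cite{km} and its tensorization \cite{pw}. It also averages over the amount of side information, as in \cite{montanari}.

Fix $\epsilon>0$. Take $M$ and $\Theta$ from Lemma \ref{lem:noisy}, and put $\eta=M\theta^2$. For small $\delta$ we have $\eta\le\tau/2$. Given $t\le1-\tau$, consider two channels with input $X$:
\begin{itemize}
\item $\Xi$ shows $Z$, and shows $Y$ with probability $t$;
\item $\Xi'$ shows $(\tZ,\Theta)$, and shows $Y$ with probability $t+\eta$.
\end{itemize}
If $Q$ is conditionally independent of the outputs given $X$, Lemma \ref{lem:noisy} gives
\begin{align*}
I(Q;\Xi)={}&I(Q;\tZ)+tI(Q;Y|\tZ)\\
&+tI(Q;Z|\tZ,Y)+(1-t)I(Q;Z|\tZ)\\
\le{}&I(Q;\tZ)+(t+\eta)I(Q;Y|\tZ)\\
&+(1-t-\eta)I(Q;\Theta|\tZ)\ \le\ I(Q;\Xi').
\end{align*}
This holds for every input law. We apply it with $Q=Y_i$ to each coordinate $j\ne i$ in turn, conditionally on $\tZ_i$ and on the current outputs of the coordinates other than $i,j$. With
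\begin{align*}
A(t)&=\langle I(Y_i;T|\tZ_i)\rangle_t,\\
B(t)&=\langle I(Y_i;Z_{\setminus i}|\tZ_i,T)\rangle_t,
\end{align*}
the result is
\[
A(t)+B(t)\le A(t+\eta)+\langle I(Y_i;\Theta^n|\tZ^n,Y_S)\rangle_{t+\eta}.
\]
By the chain rule, the integral of the last term is at most
\[
\tfrac1nI(Y^n;\Theta^n|\tZ^n)\le\tfrac1nI(X^n;\Theta^n|\tZ^n)\le\epsilon\theta^2 .
\]
The function $A$ is nonnegative and nondecreasing. It is at most $\langle\E D(P_{Y_i|\tZ^n,Y_S}\|P^*_{Y|\tZ_i})\rangle_t$, so $\int_0^1A\le\delta$ by the chain rule, data processing and \eqref{eq:out}. Therefore
\[
\int_0^{1-\tau}B\le\eta A(1-\tau/2)+\epsilon\theta^2\le\frac{2\eta\delta}{\tau}+\epsilon\theta^2 .
\]
Finally, $U-Z^n-(X^n,Y^n)$ implies
\begin{align*}
\gamma&\le I(Z_{\setminus i};Y_i|Z_i,T)\le I(Z_{\setminus i};Y_i,Z_i|\tZ_i,T)\\
&\le(1+\eta)I(Z_{\setminus i};Y_i|\tZ_i,T)+\epsilon\theta^2 .
\end{align*}
The last step is Lemma \ref{lem:noisy} with $Q=Z_{\setminus i}$, conditionally on $T$. Since $\eta\to0$ and $\epsilon$ is arbitrary, \eqref{eq:markov} follows.

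\subsection{The loss inside a cell}
We drop the index $i$. Put $\bar z=\E[Z|V']$ and $\zeta=Z-\bar z$. Off $\cB$ we have $\zeta=0$. On $\cB$ we have $|\zeta|\le\sqrt d\,\theta$, and we denote the center of the cell by $z_c$. In this subsection, information quantities and expectations are also integrated by $\int_0^{t_0}\langle\cdot\rangle_t\,dt$. We show that
\begin{equation}\label{eq:local}
\E[\zeta^{\top}\sJ(z_c)\zeta]\le2\delta+o(\lambda).
\end{equation}

For a law $\pi$ of $X$ define
\begin{align*}
J_1(\pi,z)&=\Cov_\pi(\psi(X,z)),\\
J_2(\pi,z)&=\Cov_\pi(\E_\pi[\psi(X,z)|Y]).
\end{align*}
Both are jointly continuous in $\pi$ and $z\in\cB$. Let $J_1^*,J_2^*$ be their values at $(P^*_{X|Z=z_c},z_c)$. Then $\sJ(z_c)=J_1^*-J_2^*$.

Let $\pi_z(dx)\propto f(z|x)P_{X|T}(dx)$. This is the law of $X$ given $T$ and $Z=z$. By (A1), uniformly for $x\in\cX$ and $Z\in\cB$,
\begin{equation}\label{eq:tilt}
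\frac{d\pi_Z}{d\pi_{\bar z}}(x)=1+\zeta\cdot\big(\psi(x,z_c)-\pi_{\bar z}(\psi(\cdot,z_c))\big)+o(\theta).
\end{equation}
By \eqref{eq:def} for $V'$, the total variation distance between $P_{Y|Z,V'}$ and $P^*_{Y|Z}$ tends to zero in mean. By convexity and the smallness of the cells, the same holds for $P_{Y|Z,T}$ and $P_{Y|V'}$. Lemma \ref{lem:dec}(b) then shows that, on $\cB$, both $\pi_{\bar z}$ and $P_{X|V'}$ approach $P^*_{X|Z=z_c}$ weakly, in probability. So these laws can be interchanged in the quadratic forms below at a cost $o(\lambda)$.

\emph{Upper bound on $I(Y;Z|V')$.} Write $\pi g$ for the density of $Y$ under the input law $\pi$. Since $\pi_{\bar z}$ is a function of $V'$,
\begin{align*}
I(Y;Z|V')&\le\E D(P_{Y|Z,V'}\|\pi_{\bar z}g)\\
&=\gamma+\E\log\frac{\pi_Zg(Y)}{\pi_{\bar z}g(Y)} .
\end{align*}
The logarithm is uniformly $O(\theta)$. By Pinsker's inequality, replacing the conditional law $P_{Y|Z,V'}$ by $\pi_Zg$ changes its mean by $O(\theta\sqrt\gamma)$. This is $o(\lambda)$ by \eqref{eq:markov}. Expanding $D(\pi_Zg\|\pi_{\bar z}g)$ with \eqref{eq:tilt} gives
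\begin{equation}\label{eq:up}
I(Y;Z|V')\le\tfrac12\E[\zeta^{\top}J_2^*\zeta]+o(\lambda).
\end{equation}

\emph{Lower bound on $I(X;Z|V')$.} Fix $\epsilon\in(0,1)$. By Lemma \ref{lem:dec}(a) and compactness, for each cell there is $\varphi(x)=\E[u(Y)|X=x]$ with $\|\varphi-\psi(\cdot,z_c)\|_\infty\le\epsilon$. The norm $\|u\|_\infty$ is bounded independently of the cell and of $\delta$.

Given $V'$, apply the Donsker--Varadhan inequality to the test function $\zeta\cdot(\varphi(X)-\E[\varphi(X)|V'])$. It is $O(\theta)$, and it has mean zero under the product of the conditional marginals. Hence
\begin{align*}
I(X;Z|V')\ge{}&\E[\zeta\cdot\varphi(X)]\\
&-\tfrac12\E[\zeta^{\top}\Cov(\varphi(X)|V')\zeta]-O(\theta^3).
\end{align*}
By $Y-X-(Z,V')$, Pinsker's inequality and \eqref{eq:markov},
\[
\E[\zeta\cdot\varphi(X)]=\E[\zeta\cdot u(Y)]=\E[\zeta\cdot\pi_Z(\varphi)]+o(\lambda).
\]
By \eqref{eq:tilt} and $\E[\zeta|V']=0$, the right side equals $\E[\zeta^{\top}J_1^*\zeta]+O(\epsilon\lambda)+o(\lambda)$. Since $\epsilon$ is arbitrary,
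\begin{equation}\label{eq:low}
I(X;Z|V')\ge\tfrac12\E[\zeta^{\top}J_1^*\zeta]-o(\lambda).
\end{equation}
Now $I(X;Z|V')-I(Y;Z|V')=I(X;Z|Y,V')$, which is at most $\delta$ by \eqref{eq:def} for $V'$. Subtracting \eqref{eq:up} from \eqref{eq:low} proves \eqref{eq:local}.

\subsection{The entropy bound}
We have $h(Z^n|X^n,U)=h(Z^n|X^n,Y^n,U)\le-\E\log q(Z^n)$ for any sub-probability density $q$ that depends on $(Y^n,U)$ and the times $t_i$. We build $q$ as a product of conditional weights in three stages. The costs below are the contributions to $-\frac1n\E\log q(Z^n)$. Let $\alpha=\frac1n\sum_i\Pr(Z_i\notin\cB)$.

\emph{Stage 1.} Generate the $Z_i$ with $t_i>t_0$, in decreasing order of $t_i$, with density $q_{\sqrt\lambda}$. The variable $V$ is available at each step. By \eqref{eq:rough} and Jensen's inequality, the cost is at most
\[
(1-t_0)\tfrac d2\log\lambda+\kappa\tau\log(1/\tau).
\]

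\emph{Stage 2.} Generate the $\tZ_i$ with $t_i<t_0$ independently. Here $\hat z$ is computed with $S=\{j\ne i:t_j<t_0\}$ and $S'=\{j:t_j>t_0\}$, so the relevant average is $\langle\cdot\rangle_{t_0}$. Give mass $1-2\tau$ to the cell containing $\hat z$, if there is one. Add to every cell $\tau$ times its $q_\theta$-mass, and use the density $\tau q_{\sqrt\lambda}$ off $\cB$.

The density $q_\theta$ varies by a bounded factor on each cell. So \eqref{eq:rough} applies to all outcomes in $\mathcal E$. By \eqref{eq:bad} and Jensen's inequality, $\langle\E[1_{\mathcal E}\log(1+\xi)]\rangle_{t_0}\le2\tau\log(1+\kappa/\tau^2)$. The cost is therefore at most
\[
t_0\,\alpha\,\tfrac d2\log\lambda+\kappa\tau\log(1/\tau).
\]

\emph{Stage 3.} Generate the remaining $Z_i$, those with $t_i<t_0$ and $Z_i\in\cB$, in decreasing order of $t_i$. Now $V'$ is available. Use the restriction to the cell of the Gaussian density with mean $\bar z$ and covariance $\lambda(\sJ(z_c)+\tau L^{-2}I_d)^{-1}$.

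By \eqref{eq:local}, the quadratic part costs at most $d/2+2d\tau+o(1)$. By \eqref{eq:out}, the average law of the $Z_i$ tends to $P^*_Z$ in total variation. Also $\sJ$ is continuous and $|\log\det\sJ|\le\kappa\Lambda$. So the cost is at most
\[
t_0(1-\alpha)\tfrac d2\log\lambda+\tfrac d2\log(2\pi e/\bar J)+\kappa\tau+o(1).
\]
The three coefficients of $\frac d2\log\lambda$ sum to one. This proves \eqref{eq:goal}.

\section{Proof of Theorem \ref{th:cap}}\label{app:cap}
\emph{Achievability.} We use a test channel with locally adapted noise, as in high-resolution source coding \cite{lz}. Let $(X,Y,Z)\sim P^*$ and fix $\epsilon>0$.

Partition $\mathcal Z$ into cubes $\mathcal C_j$, finitely many small ones inside a large cube and unit ones outside it. Choose positive definite matrices $M_j$ with $M_j\succeq\sJ$ on $\mathcal C_j$. On the outer cubes take $M_j=(1+\sup_{\cX\times\mathcal C_j}|\psi|)^2I_d$. Let $j$ now denote the index of the cube containing $Z$. Its entropy $H(j)$ is finite because $\E\log(1+|Z|)<\infty$. Continuity of $\sJ$ and integrability of $\Lambda$ allow us to arrange
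\[
\E\log\det M_j\le d\log\bar J+\epsilon .
\]

Let $G$ be independent, bounded and centered, with covariance at most $I_d$ and $h(G)\ge\frac d2\log(2\pi e)-\epsilon$. Put
\[
G_\lambda=\sqrt\lambda\,M_j^{-1/2}G,\qquad U=(j,Z+G_\lambda).
\]
Then
\[
I(U;Z|Y)=H(j|Y)+h(Z+G_\lambda|j,Y)-h(G_\lambda|j).
\]
For small $\lambda$ and given $j$, the vector $Z+G_\lambda$ lies in a fixed cube of side $3$. On that cube entropy is bounded above and weakly upper semicontinuous. By Fatou's lemma, the sum of the first two terms has upper limit at most $h(Z|Y)$. Thus, for small $\lambda$,
\begin{equation}\label{eq:rate}
I(U;Z|Y)<\tfrac d2\log\big(N(Z|Y)\bar J/\lambda\big)+2\epsilon .
\end{equation}

Let $\hat Z$ be the point of the closure of $\mathcal C_j$ nearest to $Z+G_\lambda$. Then
\begin{align*}
C_\infty-I(X;Y,U)&=I(X;Z|Y,U)\\
&\le\E D(P^*_{X|Y,Z}\|P^*_{X|Y,Z=\hat Z}).
\end{align*}
The second posterior is the tilt of the first by $f(\hat Z|x)/f(Z|x)$. By the choice of $M_j$, the logarithm of this ratio is uniformly $O(\sqrt\lambda)$, so the divergence is uniformly $O(\lambda)$. Almost surely the divergence equals $\frac12G_\lambda^{\top}\Cov(\psi|Y,Z)G_\lambda+o(\lambda)$. By dominated convergence, its mean is at most
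\[
\tfrac\lambda2\,\E\,\mathrm{tr}(\sJ(Z)M_j^{-1})+o(\lambda)\le\tfrac d2\lambda+o(\lambda).
\]
Choose $\lambda$ so that the right side of \eqref{eq:rate} is $R_0$. As $\epsilon$ is arbitrary,
\[
C_\infty-R_{\rm CF}(R_0)\le(K+o(1))e^{-2R_0/d}.
\]

\emph{Converse.} Put $\delta=C_\infty-C(R_0)+e^{-3R_0/d}$, which tends to zero by the first part. By Fano's inequality, some code has $I(X^n;Y^n,U)\ge n(C_\infty-\delta)$. For this code,
\begin{align*}
nR_0\ge{}&I(U;X^n|Y^n)+I(U;Z^n|X^n)\\
={}&I(X^n;Y^n,U)-I(X^n;Y^n)\\
&+h(Z^n|X^n)-h(Z^n|X^n,U).
\end{align*}
By \eqref{eq:out} and Lemma \ref{lem:dec}(b), the average law of the $X_i$ tends to $P_X^*$. Hence $\frac1nI(X^n;Y^n)\le I(X;Y)+o(1)$ and $\frac1nh(Z^n|X^n)=h(Z|X)+o(1)$, with the right sides computed under $P^*$. Since $C_\infty-I(X;Y)+h(Z|X)=h(Z|Y)$, we obtain
\[
N(Z^n|X^n,U)\ge(1-o(1))N(Z|Y)e^{-2R_0/d}.
\]
Theorem \ref{th:ep} now gives $\delta\ge(K-o(1))e^{-2R_0/d}$.

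\section{Proof of Theorem \ref{th:strict}}\label{app:strict}
We derive an analyticity constraint from optimality, in the spirit of \cite{smith}. Write $f$ for the noise density.

The function $C$ is concave. By Theorem \ref{th:cap}, it increases to $C_\infty$ without reaching it. Let $\beta$ be a supergradient at $R_0$. Then $\beta>0$, and $\beta\to0$ as $R_0\to\infty$. So for large $R_0$,
\[
C(R_0)-\beta R_0\ge C(1)-\beta>C(0).
\]
For an input law $\mu$, let $\Psi(\mu)$ be the supremum over $P_{U|Z}$ of
\[
\mathcal L=I(X;U|Y)-\beta I(Z;U|Y).
\]
Apply \eqref{eq:mixed} with $Q$ a uniform rotation of $\mu$, and use the definition of $R_{\rm CF}$. This gives
\begin{align*}
C(R_0)-\beta R_0&\ge C(0)+\sup\Psi,\\
R_{\rm CF}(R_0)-\beta R_0&\le\sup_\mu\,[I_\mu(X;Y)+\Psi(\mu)].
\end{align*}
Suppose that $R_{\rm CF}(R_0)=C(R_0)$. Then $\sup\Psi>0$, and along some sequence $I_\mu(X;Y)\to C(0)$ and $\Psi(\mu)\to\sup\Psi$. By Lemma \ref{lem:dec}(b), $\mu$ tends to the uniform law $\mu_0$.

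\emph{The uniform law maximizes $\Psi$.} Consider kernels with $\mathcal L\ge0$, for which $I_\mu(Z;U|Y)\le C_\infty/\beta$. The densities of $(Y,Z)$ converge uniformly to a positive limit. Since $I(Z;U|Y)$ is the minimum of $\E D(P_{U|Z}\|P'_{U|Y})$ over kernels $P'$, we get
\[
I_{\mu_0}(Z;U|Y)\le I_\mu(Z;U|Y)+o(1).
\]
Let $P^0$ denote laws under $\mu_0$. Then $I_\mu(X;U|Y)$ is at most the $\mu$-integral of $\int f(y-x)D(P_{U|x}\|P^0_{U|y})\,dy$. Because $\log f$ is Lipschitz, these functions of $x$ are bounded and equicontinuous, uniformly over kernels. So $I_\mu(X;U|Y)\le I_{\mu_0}(X;U|Y)+o(1)$. Hence $\Psi(\mu_0)=\sup\Psi$.

\emph{An optimal kernel.} For a density $b$ on the circle, let $D(b)=\int b\log b$ and
\[
\ell(b)=D(b*f)-(1-\beta)D(b*f*f)-\beta D(b).
\]
Under $\mu_0$, $\mathcal L$ is the mean of $\ell$ over the conditional densities of $Z$ given $U$. The kernel $b(z-u)$ achieves $\ell(b)$. So $\Psi(\mu_0)=\sup\ell$, and the supremum is attained at some $b$ by weak upper semicontinuity.

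The first two terms of $\ell$ have a bounded first variation $a$ at $b$. Varying along segments and using convexity of $D$, we see that $b$ maximizes $\int ab'-\beta D(b')$ over densities $b'$. Thus $b\propto e^{a/\beta}$ is bounded above and away from zero.

\emph{The second variation.} Put $m=b*f$. For an integer $k\ge1$, perturb the input density to $1+s\cos(2\pi kx+\vartheta)$, and the kernel to $b(z-u)+s'\cos(2\pi ku)$. We have
\[
\mathcal L=(1-\beta)h(U|Y)+\beta h(U|Z)-h(U|X).
\]
The first two terms depend on $s$ only through the density of $(Y,Z)$. That density is affine in $s$, with slope bounded by
\[
\rho_k=\sum_{l}|\hat f(l)\hat f(k-l)|\le\kappa e^{-k^2/\kappa},
\]
where hats denote Fourier coefficients. The last term is affine in $s$. For a suitable $\vartheta$, its mixed derivative at the origin is $\frac12|\widehat{\log m}(k)|$. All densities involved are bounded above and away from zero. So at the origin, uniformly in $k$,
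\begin{gather*}
\mathcal L_{ss}=O(\rho_k^2),\qquad\mathcal L_{s's'}=O(1),\\
\mathcal L_{ss'}=\tfrac12|\widehat{\log m}(k)|+O(\rho_k).
\end{gather*}
The origin is a maximum, so $\mathcal L_{ss'}^2\le\mathcal L_{ss}\mathcal L_{s's'}$. Hence $|\widehat{\log m}(k)|=O(\rho_k)$, and $\log m$ extends to an entire function.

As a Gaussian convolution, $m$ satisfies $|m(x+iy)|\le\kappa e^{\kappa y^2}$. By the Borel--Carath\'eodory inequality, $\log m$ is a polynomial. It is periodic, hence constant. Then $b\equiv1$ and $\sup\Psi=\ell(b)=0$, a contradiction.

\section{Useful Lemmas}\label{app:lem}
Call a function on $\cX$ \emph{estimable} if it equals $\E[u(Y)|X=x]$ for some bounded $u$.

\begin{lemma}\label{lem:dec}
Assume (A1)--(A3).

(a) Estimable functions are dense in $C(\cX)$.

(b) The map $P_Y\mapsto P_X$ is uniformly continuous from total variation to the weak topology.

(c) If $Y-X-(Z,V)$, then $I(Y;Z|V)\le\kappa I(X;Z|Y,V)$.

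(d) $|\log\det\sJ|\le\kappa\Lambda$ almost everywhere.
\end{lemma}
\begin{proof}
(a) Estimable functions are continuous because $\bar g$ is integrable. A signed measure that annihilates them has mass zero. It is therefore a multiple of the difference of two input laws with the same law of $Y$, and vanishes by (A2). The Hahn--Banach theorem gives density.

(b) The map $P_X\mapsto P_Y$ is a continuous injection on a compact space.

(c) Put $\varrho=\int\underline g>0$. The channel $g$ is degraded from the erasure channel with erasure probability $\varrho$. So $I(Y;Z|V)\le(1-\varrho)I(X;Z|V)$. The claim follows from $I(X;Z|V)=I(Y;Z|V)+I(X;Z|Y,V)$.

(d) The same degradation gives $\sJ(z)\succeq\varrho\,\Cov(\psi|Z=z)$. For a unit vector $v$, we have $\partial_vF(z)=\Cov(\phi(Y),v\cdot\psi\,|\,Z=z)$. By (A3) and Cauchy--Schwarz, at interior points,
\[
\omega(z)^2\le|\partial_vF(z)|^2\le\mathrm{Var}(v\cdot\psi\,|\,Z=z).
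\]
Thus $\varrho\,\omega^2I_d\preceq\sJ\preceq\sup_x|\psi|^2I_d$.
\end{proof}

\begin{lemma}\label{lem:noisy}
Fix $\cB$, $\tau$ and $\epsilon>0$, and define $\tZ$ from cells of side $\theta$ as in Appendix \ref{app:ep}. There is $M$ such that, for all small $\theta$, some channel from $(X,\tZ)$ to a variable $\Theta$ has the following two properties. For every input law, $I(X;\Theta|\tZ)\le\epsilon\theta^2$. For every $Q-X-(Y,Z,\Theta)$,
\begin{align*}
&\max\{I(Q;Z|\tZ),\ I(Q;Z|\tZ,Y)\}\\
&\qquad\le M\theta^2I(Q;Y|\tZ)+\tfrac\tau2I(Q;\Theta|\tZ).
\end{align*}
\end{lemma}
\begin{proof}
Off $\cB$ take $\Theta$ constant. Now condition on a cell. Given $X=x$, the density of $Z$ relative to the uniform law on the cell is $1+\theta r_z(x)$. By (A1), the functions $r_z$ are bounded and equicontinuous on $\cX$, uniformly in $z$, the cell and $\theta$. Assume $\theta|r_z|\le1/2$.

Let $\mu$ be the law of $X$, let $\mu'$ be its law given $Q$, and put $\sigma=\mu'-\mu$. Write $g_y=g(y|\cdot)$, and $\mathrm{av}_z$ for the average over the cell. Bounding KL-divergence by $\chi^2$-divergence gives
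\begin{align*}
I(Q;Z)&\le2\theta^2\,\E\,\mathrm{av}_z\,\sigma(r_z)^2,\\
I(Q;Z|Y)&\le2\theta^2\,\E\,\mathrm{av}_z\!\int\frac{[\sigma(g_yr_z)-\bar r\,\sigma(g_y)]^2}{\mu'(g_y)}\,dy,
\end{align*}
where $\bar r=\mu(g_yr_z)/\mu(g_y)$ is bounded and $\mu'(g_y)\ge\underline g(y)$.

Draw $z$ uniformly from the cell and $y$ with density proportional to $\bar g^2/\underline g$. Let $w$ be one of $r_z$, $g_y/\bar g(y)$ and $r_zg_y/\bar g(y)$, with equal probabilities, and call its law $\nu$. Both informations are at most
\[
M_0\theta^2\,\E\int\sigma(w)^2\,\nu(dw),
\]
where $M_0$ depends only on $\cB$ and the channel.

The random function $g_y/\bar g(y)$ has a fixed law on the separable space $C(\cX)$, and the $r_z$ lie in a fixed compact set. So the laws $\nu$ have uniformly bounded support and are uniformly tight. Given $\epsilon'>0$, use Lemma \ref{lem:dec}(a) to approximate $w$ by a finite net of estimable functions on a large compact set, and by zero outside it. This yields
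\[
w(x)=\E[u_w(Y)|X=x]+e_w(x),
\]
where $\int\|e_w\|_\infty^2\,d\nu\le\epsilon'$ and $\|u_w\|_\infty,\|e_w\|_\infty\le M_1$. The constant $M_1$ does not depend on $\theta$ or the cell. By Pinsker's inequality,
\[
\E\int\sigma(w)^2d\nu\le4M_1^2I(Q;Y)+2\,\E\int\sigma(e_w)^2d\nu .
\]

Let $\Theta$ consist of an independent $w\sim\nu$ and a random sign with conditional mean $\beta e_w(X)$, where $\beta^2=8M_0\theta^2/\tau$. This is a channel for small $\theta$. Pinsker's inequality and the $\chi^2$ bound give
\[
I(Q;\Theta)\ge\frac{\beta^2}2\,\E\int\sigma(e_w)^2d\nu,\qquad I(X;\Theta)\le\beta^2\epsilon' .
\]
Take $\epsilon'=\epsilon\tau/(8M_0)$ and $M=4M_0M_1^2$, and average over the cells.
\end{proof}

\end{document}
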